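\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{TV}(\cP,\cQ)}
\newcommand{\subcond}{\ensuremath{\mathsf{SUBCOND}}\xspace}
\newcommand{\Main}{\ensuremath{\mathsf{WalkEstimate}}\xspace}
\newcommand{\Walk}{\ensuremath{\mathsf{Walk}}\xspace}

\title{Distance Estimation in High Dimensions Without Mass Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

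\begin{document}
\maketitle

\begin{abstract}
Let $\cP$ and $\cQ$ be unknown distributions on $\{0,1\}^n$. Kumar, Meel, and Pote showed that polynomially many subcube conditional (\subcond) samples determine their total variation distance to within $\pm\eps$. Their proof, like the later ones, first approximates the probability masses of individual strings. We give a proof that skips this step.

Our estimator follows a random path down the prefix tree, carrying one number in $[0,1]$. A single lemma bounds its bias, using only the triangle inequality and the variance of a binomial. Averaging independent runs gives confidence $1-\delta$ with $O(n^3\log(2/\delta)/\eps^4)$ queries. A second short argument shows that the same algorithm needs only $O(n^2|\Sigma|\log(2/\delta)/\eps^4)$ queries on any hypergrid $\Sigma^n$.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Let $\cP$ and $\cQ$ be distributions on $\{0,1\}^n$, with total variation (TV) distance
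\[
\dtv=\frac12\sum_{\sigma\in\{0,1\}^n}|\cP(\sigma)-\cQ(\sigma)|.
\]
Distance estimation asks for a number that lies within $\eps$ of $\dtv$ with probability at least $1-\delta$. With ordinary samples, the cost is exponential in $n$ \citep{VV11}. The \subcond model \citep{CRS15,BC18} lets the algorithm fix some coordinates and sample the others from the conditional distribution.

\citet{KMP25} gave the first estimator with polynomial query complexity in this model. Their main theorem states the bound $\tilde O(n^3\log(1/\delta)/\eps^4)$, although their abstract and the count at the end of their proof have $\eps^5$ in place of $\eps^4$. We prove the stronger form, with a different estimator and no hidden logarithmic factors.

\begin{theorem}\label{thm:main}
For all distributions $\cP,\cQ$ on $\{0,1\}^n$ and all $\eps,\delta\in(0,1)$, the output $\kappa$ of $\Main(\cP,\cQ,\eps,\delta)$ satisfies
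\[
\Pr\big[\,|\kappa-\dtv|\le\eps\,\big]\ge 1-\delta .
\]
Every execution makes $O(n^3\log(2/\delta)/\eps^4)$ \subcond queries.
\end{theorem}

The idea is as follows. Suppose a fair coin selects $\cP$ or $\cQ$, and a sample from the selected distribution is revealed one bit at a time. Let $w$ be the posterior probability that the coin selected $\cP$. After the last bit, the expectation of $|2w-1|$ is $\dtv$. We simulate this process, using empirical frequencies in each Bayes update.

An update divides by the frequency of the revealed bit, so it may be very inaccurate when that bit is rare. We therefore choose the bit to reveal \emph{from the same empirical frequencies}. The probability of making an update then equals its denominator, and the two cancel in expectation. What remains is the additive error of four frequencies per coordinate. Small probabilities need no special treatment, and we never need to show that $w$ is close to the true posterior.

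\paragraph{Organization}
Section~\ref{sec:related} compares the argument with earlier proofs, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} gives the algorithm and the whole proof of Theorem~\ref{thm:main}, followed by a sharper bound for general alphabets. Section~\ref{sec:conclusion} concludes. The appendix is needed only for the sharper bound.

\section{RELATED WORK}\label{sec:related}

The earlier proofs that we know of have two layers. The inner layer approximates masses $\cP(\sigma)$ and $\cQ(\sigma)$ by products of $n$ estimated marginals. The outer layer turns samples and masses into a distance, following \citet{CR14} and \citet{BGMV20}. \citet{KMP25} build the inner layer by ``taming'' the distributions so that no marginal is too small, and then analyzing truncated negative binomial estimators, which they amplify by medians. When one distribution is known, \citet{BCPSS24} use $\tilde O(n^2)$ queries for fixed $\eps$.

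Two later works simplify and improve the general result, and they are the closest to ours. \citet{Adar26} replaces every conditional marginal by an empirical one. He bounds the expected KL divergence of each empirical marginal through the $\chi^2$ divergence, sums by the chain rule, and shows by a coupling that the resulting exponentially large distribution can be generated lazily. Pinsker's inequality and the outer layer then give $O(n^2/\eps^4)$ queries at constant confidence. \citet{PTXZ26} avoid taming by substituting estimated masses into the identity
\[
\dtv=\E_{\sigma\sim(\cP+\cQ)/2}\left[\frac{|\cP(\sigma)-\cQ(\sigma)|}{\cP(\sigma)+\cQ(\sigma)}\right],
\]
and they measure the noise in the marginals by its relative variance. If at most $K$ symbols can follow any prefix, this takes about $n^2K/\eps^4$ queries. Multilevel Monte Carlo lowers their bound to $O(n^2K\log^2(1/\eps)/\eps^2)$, the best we know of. The posterior description in Section~\ref{sec:intro} is a rewording of this identity.

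Our contribution is a simpler proof, and we do not improve the best query bound. The proof has neither of the two layers. It forms no product of estimates, bounds no relative error, and uses no divergence other than the $\ell_1$ distance. The runs of the estimator share no state, so their plain average suffices.

The technique has antecedents in other settings. Our walk can be read as a particle filter \citep{GSS93} for a hidden variable with two values, run on observations that it generates itself. Adding up local sampling errors is a standard way to analyze such filters \citep{DM04}; see also \citet{LBKTS23} on particle approximations in planning. For explicitly described distributions, \citet{FLL24} and \citet{BCFM26} approximate TV distance by compressing their state after each coordinate. Our potential is the analogue, for a single prefix, of the ``hybrid functional'' in the latter paper. Those two algorithms read the probabilities from their input, whereas ours sees only samples.

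\paragraph{Lower Bound}
\citet{KMP25} derive an $\Omega(n/\log n)$ lower bound for \subcond from a result of \citet{CDKS20}. For oracles that return only the symbol following a prefix, \citet{PTXZ26} prove a lower bound of $\Omega(nK/(\eps^2\log K))$.

\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

We write $\bot$ for the empty string, $\rho b$ for concatenation, and $\|f\|_1=\sum_\tau|f(\tau)|$. Let $\cD$ be a distribution on strings of length $n$, and let $\rho$ be a string with $|\rho|\le n$. Then $\cD^\rho$ denotes the distribution of the last $n-|\rho|$ symbols of a sample from $\cD$, conditioned on the sample beginning with $\rho$. If that event has probability zero, we let $\cD^\rho$ be uniform. Thus $\cD^\bot=\cD$, and $\cD^\rho$ is the point mass on $\bot$ when $|\rho|=n$.

For $|\rho|<n$, let $\cD_\rho$ be the distribution of the first symbol under $\cD^\rho$. For every symbol $b$ and every string $\tau$ of length $n-|\rho|-1$,
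\begin{equation}\label{eq:split}
\cD^\rho(b\tau)=\cD_\rho(b)\,\cD^{\rho b}(\tau).
\end{equation}
We only use subcubes that fix a prefix.

\begin{definition}
If the prefix $\rho$ has positive probability under $\cD$, the query $\subcond(\cD,\rho)$ returns $\rho\tau$, where $\tau\sim\cD^\rho$ is drawn with fresh randomness.
\end{definition}

Our algorithm never queries a prefix of probability zero, so the oracle's behavior there is irrelevant. We use one standard concentration bound.

\begin{proposition}[\citealp{Hoe63}]\label{prop:hoeffding}
If $\kappa$ is the average of $T$ independent random variables with values in $[0,1]$, then $\Pr[\,|\kappa-\E[\kappa]|\ge t\,]\le 2\exp(-2Tt^2)$ for all $t>0$.
\end{proposition}

\section{\Main: A DISTANCE ESTIMATION ALGORITHM}\label{sec:alg}

The estimator \Main (Algorithm~\ref{alg:main}) averages independent runs of the subroutine \Walk (Algorithm~\ref{alg:walk}).

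\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Main(\cP,\cQ,\eps,\delta)$}\label{alg:main}
$m\gets\lceil 16n^2/\eps^2\rceil$\;
$T\gets\lceil 2\ln(2/\delta)/\eps^2\rceil$\;
\Return the average $\kappa$ of $T$ independent runs of $\Walk(\cP,\cQ,m)$\;
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Walk(\cP,\cQ,m)$}\label{alg:walk}
$\rho\gets\bot$, \ $w\gets 1/2$\;
\For{$i=1$ \KwTo $n$}{
  Make $m$ independent queries, each to $\subcond(\cP,\rho)$ with probability $w$ and to $\subcond(\cQ,\rho)$ otherwise\;
  \ForEach{symbol $b$}{
    $\hat p_b\gets\frac1m\cdot\#\{\text{answers from $\cP$ whose $i$th symbol is $b$}\}$\;
    $\hat q_b\gets\frac1m\cdot\#\{\text{answers from $\cQ$ whose $i$th symbol is $b$}\}$\;
  }
  Draw a symbol $b$ with probability $\hat p_b+\hat q_b$\label{line:draw}\;
  $\rho\gets\rho b$, \ $w\gets\hat p_b/(\hat p_b+\hat q_b)$\label{line:update}\;
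}
\Return $|2w-1|$\;
\end{algorithm}

\subsection{High-Level Overview}

Each round of \Walk collects $m$ answers and extends $\rho$ by the next symbol of a random one of them. Among the answers that begin with the extended prefix, the share that came from $\cP$ becomes the new $w$.

All steps are well defined. The probabilities on Line~\ref{line:draw} sum to one, and the symbol drawn makes the denominator on Line~\ref{line:update} positive. After the first round, $\cP$ is queried only if $w>0$, which means that $\cP$ has just returned a string beginning with $\rho$. So $\rho$ has positive probability under $\cP$. The same holds for $\cQ$, which is queried only if $w<1$.

\subsection{Theoretical Analysis}\label{sec:analysis}

Theorem~\ref{thm:main} follows from a bound on the bias of one walk. We state the bound, deduce the theorem, and then prove the bound.

\begin{lemma}\label{lem:bias}
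For distributions $\cP,\cQ$ on $\{0,1\}^n$, the output $Z$ of $\Walk(\cP,\cQ,m)$ satisfies
\[
\big|\E[Z]-\dtv\big|\le 2n/\sqrt m .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bias} and the choice of $m$, we have $|\E[\kappa]-\dtv|\le\eps/2$. Each walk returns a value in $[0,1]$, so Proposition~\ref{prop:hoeffding} gives $\Pr[\,|\kappa-\E[\kappa]|\ge\eps/2\,]\le 2\exp(-T\eps^2/2)\le\delta$. The number of queries is $Tnm=O(n^3\log(2/\delta)/\eps^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\Phi_i$ be the value after $i$ rounds of the potential
\[
\Phi=\big\|\,w\,\cP^\rho-(1-w)\,\cQ^\rho\,\big\|_1 .
\]
Then $\Phi_0=\dtv$ and $\Phi_n=|2w-1|=Z$. It therefore suffices to show that $|\E[\Phi_i]-\E[\Phi_{i-1}]|\le 2/\sqrt m$ for each $i$.

Condition on the state $(\rho,w)$ at the start of round $i$, and put $p_b=w\,\cP_\rho(b)$ and $q_b=(1-w)\,\cQ_\rho(b)$. Grouping the suffixes by their first symbol and using \eqref{eq:split},
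\begin{equation}\label{eq:before}
\Phi_{i-1}=\sum_b\big\|\,p_b\,\cP^{\rho b}-q_b\,\cQ^{\rho b}\,\big\|_1 .
\end{equation}
Given the frequencies $\hat p,\hat q$, the walk draws $b$ with probability $\hat p_b+\hat q_b$, and in that case $\Phi_i$ equals $\|\hat p_b\,\cP^{\rho b}-\hat q_b\,\cQ^{\rho b}\|_1/(\hat p_b+\hat q_b)$. The denominator cancels, giving
\begin{equation}\label{eq:after}
\E[\Phi_i\mid\hat p,\hat q]=\sum_b\big\|\,\hat p_b\,\cP^{\rho b}-\hat q_b\,\cQ^{\rho b}\,\big\|_1 ,
\end{equation}
where a symbol with $\hat p_b=\hat q_b=0$ contributes zero to both sides. Since $\cP^{\rho b}$ and $\cQ^{\rho b}$ have norm one, the triangle inequality shows that \eqref{eq:before} and \eqref{eq:after} differ by at most
\[
|\hat p_0-p_0|+|\hat p_1-p_1|+|\hat q_0-q_0|+|\hat q_1-q_1| .
\]
The count $m\hat p_b$ is binomial with parameters $m$ and $p_b$, so $\E|\hat p_b-p_b|\le\sqrt{p_b(1-p_b)/m}\le 1/(2\sqrt m)$, and likewise for $\hat q_b$. The four terms thus have total expectation at most $2/\sqrt m$. Averaging over $(\rho,w)$ completes the proof.
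\end{proof}

\subsection{The Discrete Hypergrid $\Sigma^n$}\label{sec:grid}

\citet{KMP25} also treat distributions on $\Sigma^n$ for a finite alphabet $\Sigma$, with $\tilde O(n^3|\Sigma|\log(1/\delta)/\eps^5)$ queries. Both Section~\ref{sec:prelim} and \Walk apply to $\Sigma^n$ as written. Moreover, the proof above did not exploit cancellation between positive and negative sampling errors. Doing so saves a factor of $n$, and matches the bounds of \citet{Adar26} and of the basic estimator of \citet{PTXZ26}.

Suppose that, under each of $\cP$ and $\cQ$, at most $K$ symbols can follow any prefix of positive probability. One may always take $K=|\Sigma|$.

\begin{theorem}\label{thm:grid}
For such $\cP,\cQ$ on $\Sigma^n$ and all $\eps,\delta\in(0,1)$, run \Main with $m=\lceil 64nK/\eps^2\rceil$. It makes $O(n^2K\log(2/\delta)/\eps^4)$ \subcond queries, and its output is within $\eps$ of $\dtv$ with probability at least $1-\delta$.
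\end{theorem}

The following lemma, proved in Appendix~\ref{app:grid}, takes the place of Lemma~\ref{lem:bias}.

\begin{lemma}\label{lem:grid}
For such $\cP,\cQ$ and every $\eta\in(0,1]$, the output $Z$ of $\Walk(\cP,\cQ,m)$ satisfies
\[
\big|\E[Z]-\dtv\big|\le\eta+\frac{4nK}{\eta m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
With $\eta=\eps/4$, Lemma~\ref{lem:grid} bounds the bias by $\eps/2$. As before, Proposition~\ref{prop:hoeffding} puts $\kappa$ within $\eps/2$ of its mean with probability at least $1-\delta$, and the number of queries is $Tnm$.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

Distance estimation with \subcond queries does not require estimating the mass of any string. It is enough to carry an empirical posterior along one path, choosing each step from the same samples that update the posterior. The theorem of \citet{KMP25} then reduces to comparing \eqref{eq:before} with \eqref{eq:after}. We leave open whether an equally short argument can reach the $\tilde O(\eps^{-2})$ dependence of \citet{PTXZ26}, and whether $o(n^2)$ queries suffice for constant $\eps$.

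\appendix
\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

We smooth the absolute value in $\Phi$, so that an unbiased error is charged by its variance instead of its standard deviation. This device is familiar from Lindeberg's proof of the central limit theorem.

\begin{proof}
Let $u=(1,\eta)$ and $v=(-1,\eta)$, and write $|\cdot|$ also for Euclidean length in $\mathbb{R}^2$. For $x,y\ge0$ we have $xu+yv=(x-y,\,\eta(x+y))$, so
\begin{equation}\label{eq:norm}
\max\{|x-y|,\ \eta(x+y)\}\ \le\ |xu+yv|\ \le\ |x-y|+\eta(x+y).
\end{equation}
Define $\Phi_i$ as in the proof of Lemma~\ref{lem:bias}, and let $\Psi_i$ be the value after $i$ rounds of
\[
\Psi=\sum_\tau\big|\,w\,\cP^\rho(\tau)\,u+(1-w)\,\cQ^\rho(\tau)\,v\,\big| .
\]
By \eqref{eq:norm}, $\Phi_i\le\Psi_i\le\Phi_i+\eta$.

Condition on the state $(\rho,w)$ at the start of round $i$, and define $p_b,q_b$ as before. For a symbol $b$ and a string $\tau$ of length $n-i$, put
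\[
\alpha=\cP^{\rho b}(\tau),\qquad \beta=\cQ^{\rho b}(\tau),\qquad
z=p_b\alpha u+q_b\beta v,\qquad \hat z=\hat p_b\alpha u+\hat q_b\beta v,
\]
suppressing the dependence on $(b,\tau)$. The grouping in \eqref{eq:before} and the cancellation in \eqref{eq:after} now give
\[
\Psi_{i-1}=\sum_{b,\tau}|z|,\qquad \E[\Psi_i\mid\hat p,\hat q]=\sum_{b,\tau}|\hat z| .
\]

The vector $\hat z$ is the average of $m$ independent vectors, each equal to $\alpha u$ with probability $p_b$, to $\beta v$ with probability $q_b$, and to $0$ otherwise. Hence $\E[\hat z]=z$. Using $|u|^2=|v|^2\le2$, and \eqref{eq:norm} in the last step,
\[
\E|\hat z|^2-|z|^2\ \le\ \frac{2(p_b\alpha^2+q_b\beta^2)}{m}
\ \le\ \frac{2(\alpha+\beta)(p_b\alpha+q_b\beta)}{m}
\ \le\ 2|z|\cdot\frac{\alpha+\beta}{\eta m}.
\]
By Jensen's inequality and completing the square,
\[
|z|\ \le\ \E|\hat z|\ \le\ \sqrt{\E|\hat z|^2}\ \le\ |z|+\frac{\alpha+\beta}{\eta m}.
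\]

At most $2K$ symbols have $p_b+q_b>0$, and for each of them $\sum_\tau(\alpha+\beta)=2$. For all other symbols, $z=\hat z=0$. Summing over $(b,\tau)$ and averaging over $(\rho,w)$, we get $0\le\E[\Psi_i]-\E[\Psi_{i-1}]\le 4K/(\eta m)$. Over $n$ rounds this gives
\[
0\le\E[\Psi_n]-\Psi_0\le\frac{4nK}{\eta m}.
\]
Finally, $\E[\Psi_n]-\E[Z]$ and $\Psi_0-\dtv$ both lie in $[0,\eta]$. So $\E[Z]-\dtv$ differs from $\E[\Psi_n]-\Psi_0$ by at most $\eta$, which proves the lemma.
\end{proof}

\end{document}
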